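# Gordon's bounds for every singular value of a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal penalties for rank selection in multivariate regression involve expected Ky-Fan norms of a Gaussian matrix. In practice these norms are computed from the Marchenko-Pastur law. We ask what this limit law says about a matrix of fixed size. We prove that, in all dimensions and for every $k$, the median of the $k$-th singular value lies between the Marchenko-Pastur quantiles of ranks $k$ and $k-1$, with no error term. This extends the Gordon-Davidson-Szarek deviation bounds from the two extreme singular values to the whole spectrum. We also give an explicit error bound for the Marchenko-Pastur approximation of the penalties, valid for all ranks and dimensions.

## 1. Introduction

Consider the regression model $Y=XA+\sigma E$, where $X$ has rank $q$ and $E$ is an $m\times n$ matrix with i.i.d. standard Gaussian entries. Let $\widehat A_r$ be the least-squares estimator of rank at most $r$. Following Bunea, She and Wegkamp [2], the rank is selected by minimizing

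$$\|Y-X\widehat A_r\|^2+\mathrm{pen}(r)\,\sigma^2. \tag{1}$$

Giraud [7] showed that the minimal penalty is $\mathcal S(r)^2$, where

$$\mathcal S(r)=\mathbb E\big[(\sigma_1^2+\dots+\sigma_r^2)^{1/2}\big]$$

and $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of a $q\times n$ standard Gaussian matrix $G$. The same quantity governs his criterion for unknown variance. By symmetry we assume $q\le n$.

Apart from simulation, [7] evaluates $\mathcal S(r)$ in two ways. The first combines interlacing with Gordon's inequalities $\sqrt n-\sqrt q\le\mathbb E\sigma_q\le\mathbb E\sigma_1\le\sqrt n+\sqrt q$ (see [4]), which gives

$$\sqrt n-\sqrt k\le \mathbb E\sigma_k\le\sqrt n+\sqrt{q-k+1}. \tag{2}$$

This holds in all dimensions but is loose. The second uses the Marchenko-Pastur law. It is reported to be very accurate, but it is justified only asymptotically.

Gordon's two bounds are exactly the endpoints of the Marchenko-Pastur law. *Are the other quantiles of this law also exact bounds in finite dimension?*

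We show that they are, for medians. Cut the Marchenko-Pastur law of the singular values into $q$ cells of equal mass, at the points

$$\sqrt n+\sqrt q=\gamma_0>\gamma_1>\dots>\gamma_q=\sqrt n-\sqrt q .$$

Our main result is that

$$\gamma_k<\mathrm{median}(\sigma_k)<\gamma_{k-1}\qquad\text{for all }1\le k\le q\le n.$$

For $q=n=2k$ large, (2) gives the range $[0.29\sqrt n,\,1.71\sqrt n]$, whereas the $k$-th cell has length about $1.7/\sqrt n$. We also prove that the Marchenko-Pastur approximation of $\mathcal S(r)^2$ is off by at most $2(\gamma_0^2-\gamma_r^2)$.

Szarek [17] and Wei [19] bound the intermediate singular values up to unspecified multiplicative constants. Rigidity estimates, such as those of Pillai and Yin [15] and Bourgade, Mody and Pain [1], cover far more general models. They locate an eigenvalue with high probability, in large dimension, to within a growing number of cells. Landon and Sosoe [13] expand asymptotically the mean of a bulk eigenvalue of a Wigner matrix. Closest to our work, Götze and Tikhomirov [8] show that the mean counting function of a complex Wishart matrix stays within a constant of its Marchenko-Pastur value. Our argument needs such a bound for real matrices, at every aspect ratio, and essentially with a constant below $1-\log 2$.

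Section 2 gathers facts on quantiles and counting functions. Section 3 treats complex entries, which serve as a benchmark for the real entries of Section 4. Section 5 contains comments and Section 6 the proofs.

### What is new and what is borrowed

To our knowledge, Theorems 1 and 2 and the explicit bounds of Proposition 1 are new. We claim no novelty for the Bernoulli representation of Lemma 2. It is classical for complex entries [11], and for real entries we deduce it from a theorem of Purbhoo [16]; see [5, 20] on such representations. Lemma 3 rests on results of Hoeffding [10] and Hamza [9].

The passage from complex to real matrices through the identity of Forrester and Rains [6] follows O'Rourke [14]. We add a parity argument which bounds its cost by $1/4$. Differential equations for the mean density are used in [8]. The Liouville-Green transformation, Sturm comparison and the Stieltjes equations for Laguerre zeros are classical.

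### Notations

We set $\nu=n-q$, $c=\sqrt{qn}$, $a=(\sqrt n-\sqrt q)^2$ and $b=(\sqrt n+\sqrt q)^2$. For a real or complex variable $t$ we write

$$y=t-q-n,\qquad D=(b-t)(t-a)=4c^2-y^2,\qquad \theta=t\frac{d}{dt}.$$

Let $N(t)=\#\{k:\sigma_k^2>t\}$ and $u(t)=\mathbb EN(t)$. The same objects for a complex Gaussian matrix with $\mathbb E|G_{ij}|^2=1$ are $N_{\mathbb C}$ and $u_{\mathbb C}$. The standard Gaussian distribution function is $\Phi$.

## 2. A few facts on $\gamma_k$ and $N(t)$

### 2.1. The quantiles

The Marchenko-Pastur counting function is

$$v(t)=\int_t^\infty\frac{\sqrt{D(s)_+}}{2\pi s}\,ds .$$

For $x\in[0,q]$, define $\gamma_x\in[\sqrt a,\sqrt b]$ by $v(\gamma_x^2)=x$. The approximation of $\mathcal S(r)^2$ used in [7] is

$$\mathcal M(r)=\int_0^r\gamma_x^2\,dx=\frac{qn}{\pi}(\varphi-\sin\varphi\cos\varphi),\qquad\text{where }\gamma_r^2=q+n+2c\cos\varphi,\quad\varphi\in[0,\pi].$$

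We measure its error by $\Delta_r=\gamma_0^2-\gamma_r^2\le 4\sqrt{qn}$.

**Lemma 1.** *We have $\mathcal M(r)\ge rn$ and $\Delta_r\le4c\,(4r/q)^{2/3}$.*

*Proof.* The ratio $\mathcal M(r)/r$ decreases and $\mathcal M(q)=qn$. With $s=\Delta_r/(4c)$, we have

$$r\ge\frac1{2\pi b}\int_0^{4cs}\sqrt{x(4c-x)}\,dx\ge \frac{s^{3/2}c^2}{b}\ge\frac{s^{3/2}q}{4}.\qquad\square$$

### 2.2. The counting function

The next two lemmas reduce the location of the medians to an estimate of $u$.

**Lemma 2.** *For each $t$, both $N(t)$ and $N_{\mathbb C}(t)$ are distributed as sums of $q$ independent Bernoulli variables.*

**Lemma 3.** *Let $N$ be a sum of $q$ independent Bernoulli variables and let $k$ be an integer. Assume that $|\mathbb EN-k|\le0.3062$, or that $q\le6$ and $|\mathbb EN-k|\le0.342$. Then $\mathbb P(N>k)<1/2$ and $\mathbb P(N<k)<1/2$.*

Most of this tolerance is spent in passing from complex to real entries.

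**Lemma 4.** *For $q\ge2$ and $t\ge0$,*

$$|u(t)-u_{\mathbb C}(t)|\le\tfrac14\qquad\text{and}\qquad\mathbb P(N(t)\ge1)^2\le\mathbb P(N_{\mathbb C}(t)\ge1).$$

## 3. The case of complex entries

For $0<h\le1/4$, let $\mu$ be the smaller root of $\mu=h(1+\mu^2)$, and set

$$B(h)=\frac{1+\mu^2}{\pi}\left[2h+\Big(h+\frac{\mu}{1-\mu}\Big)\frac{h/2+2h^2}{1-h-h^2}\right].$$

The function $B$ is increasing, and

$$B(0.0824)<0.0562,\qquad B(1/8)<0.091,\qquad B(1/4)<0.248. \tag{3}$$

**Proposition 1.** *Let $t\in(a,b)$ and $h=\big(4q\sin(\pi v(t)/q)\big)^{-1}$. If $h\le1/4$, then*

$$|u_{\mathbb C}(t)-v(t)|\le B(h). \tag{4}$$

*At the edges we have*

$$u_{\mathbb C}(b)\le\frac{u_{\mathbb C}(t)}{1+1/(2h)},\qquad q-u_{\mathbb C}(a)\le\frac{q-u_{\mathbb C}(t)}{1+1/(2h)}. \tag{5}$$

At $t=\gamma_k^2$, the error in (4) is $O(1/\min(k,q-k))$, uniformly in $n$. This includes square matrices, whose limiting density is unbounded.

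## 4. The case of real entries

**Theorem 1.** *For all $1\le k\le q\le n$, the median of $\sigma_k$ belongs to $(\gamma_k,\gamma_{k-1})$. Consequently, for all $x\ge0$,*

$$\mathbb P(\sigma_k>\gamma_{k-1}+x)\le1-\Phi(x)\qquad\text{and}\qquad\mathbb P(\sigma_k<\gamma_k-x)\le1-\Phi(x). \tag{6}$$

The upper tail for $k=1$ and the lower tail for $k=q$ are the classical bounds of Davidson and Szarek [4]. Integrating (6) gives $\gamma_k-0.4\le\mathbb E\sigma_k\le\gamma_{k-1}+0.4$, to be compared with (2).

Summing these inequalities would lose too much for the Ky-Fan norms. The next theorem controls them at the scale of the cells.

**Theorem 2.** *For all $1\le r\le q\le n$,*

$$\mathcal M(r)-\Delta_r\ \le\ \sum_{k=1}^r\gamma_k^2\ \le\ \mathcal S(r)^2\ \le\ \mathcal M(r)+2\Delta_r .$$

*In particular, $|\mathcal S(r)^2/\mathcal M(r)-1|\le21\,r^{-1/3}q^{-1/6}n^{-1/2}$.*

The relative error thus tends to zero as soon as the larger dimension grows, uniformly in $r$ and $q$. Both theorems apply directly to rank selection.

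**Corollary 1.** *Let $\hat r$ minimize (1) over $0\le r\le q$.*

*(i) If $\mathrm{pen}(r)=K(\mathcal M(r)+2\Delta_r)$ with $K>1$, then*

$$\mathbb E\|X\widehat A_{\hat r}-XA\|^2\le C(K)\min_r\Big\{\mathbb E\|X\widehat A_r-XA\|^2+(\mathrm{pen}(r)+1)\sigma^2\Big\}.$$

*With $\varepsilon=21\,q^{-1/6}n^{-1/2}$, the same bound holds for $\mathrm{pen}(r)=K\mathcal M(r)$ whenever $K>1+\varepsilon$, with the constant $C(K/(1+\varepsilon))$.*

*(ii) If $\mathrm{pen}(r)=\gamma_k^2\,r$ for an integer $0\le k\le q$, then $\mathbb P(\hat r>\mathrm{rank}(XA)+k)<1/2$. When $A=0$, the unique median of $\hat r$ is $k$.*

*Proof.* Theorem 1 of [7] gives the bound in (i) for any penalty larger than $K\mathcal S(r)^2$ with $K>1$, so (i) follows from Theorem 2.

In (ii), $\hat r$ is almost surely the number of singular values of $PY$ above $\sigma\gamma_k$, where $P$ projects onto the range of $X$. The corresponding count for $\sigma PE$ has the law of $N(\gamma_k^2)$. By Weyl's inequalities the two counts differ by at most $\mathrm{rank}(XA)$. Theorem 1 concludes. $\square$

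Part (ii) describes the overfitting exactly. Lowering the slope of the penalty from $(\sqrt n+\sqrt q)^2$ to $\gamma_k^2$ lets in $k$ pure noise components, in median.

## 5. Comments and extensions

### 5.1. Unknown variance and complex entries

The hypotheses of Theorem 2 of [7], on unknown variance, are monotone in $\mathcal S(r)^2$. The substitutions of Corollary 1(i) are therefore valid there too. The statement on medians in Theorem 1 also holds for complex entries, by the same proof without Lemma 4.

### 5.2. Order of the error

The error in Theorem 2 is not $o(\Delta_r)$ uniformly in $r$. Let $q=n\to\infty$ and $s=b^{2/3}c^{-1/3}$. Then $\Delta_1\sim(3\pi/2)^{2/3}s$ and $b-\mathcal M(1)\sim\frac35\Delta_1$.

By [12], $(\sigma_1^2-b)/s$ converges to the real Tracy-Widom law, whose mean is about $-1.2065$. The law of $\sigma_1$ is log-concave, so its rescaled mean converges as well. Hence $(\mathcal S(1)^2-\mathcal M(1))/\Delta_1$ tends to a limit close to $0.17$.

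### 5.3. Means

We have not proved that $\mathbb E\sigma_k$ always lies in $[\gamma_k,\gamma_{k-1}]$, nor that $\mathcal S(r)^2\le\sum_{k=0}^{r-1}\gamma_k^2$. We leave these two refinements open.

## 6. Proofs of the main results

### 6.1. Proof of Lemma 2

In the complex case the eigenvalues form a determinantal process with a projection kernel of rank $q$, and the claim is in [11].

In the real case the eigenvalues of $GG^*$ have density proportional to $\prod_i\lambda_i^{(\nu-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. We use Theorem 1.1 of Purbhoo [16]: if a matrix of rank $q$ with $q$ columns has nonnegative maximal minors $d_I$, then $\sum_Id_I\prod_{i\in I}z_i\ne0$ whenever all the $z_i$ lie in the upper half-plane $\mathbb H$.

Apply it to the matrix $(w_is_i^{j-1})$, where $0<s_1<s_2<\dots$ is a finite grid and $w_i>0$. Its minors are $\prod_{i\in I}w_i\prod_{i<j\in I}(s_j-s_i)$. Fix $z\in\mathbb H$, and put $z_i=z$ if $s_i>t$ and $z_i=1$ otherwise. A small common rotation moves all the $z_i$ into $\mathbb H$, so by homogeneity the sum is not zero.

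Now let $\sum_iw_i\delta_{s_i}$ run through finer and finer discretizations of $s^{(\nu-1)/2}e^{-s/2}ds$. The normalized sums converge coefficientwise to $\mathbb Ez^{N(t)}$. By Hurwitz's theorem this polynomial has only real zeros. Its coefficients are nonnegative, so it is a product of $q$ factors $1-p_i+p_iz$ with $p_i\in[0,1]$. $\square$

### 6.2. Proof of Lemma 3

Replacing $N$ by $q-N$, it suffices to bound $\mathbb P(N>k)$. For fixed $q$ and fixed mean, this probability is largest when $N$ is an integer plus a binomial variable $\mathrm{Bin}(\ell,p)$ with $\ell\le q$ [10, Corollary 2.1]. Writing $d$ for the tolerance, we must therefore check that

$$\mathbb P(\mathrm{Bin}(\ell,p)\ge j)<\tfrac12\qquad\text{for }1\le j\le\ell\le q\text{ and }\ell p=j-1+d.$$

Hamza [9] proved that the mean and the median of a binomial law differ by at most $\log2$. For $d=0.3062$ we have $j-\ell p=0.6938>\log2$. If the inequality failed, a slightly larger $p$ would put every median at or above $j$, which contradicts Hamza's bound.

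For $d=0.342$ and $\ell\le6$, the 21 probabilities are, to three decimals:

| $\ell\backslash j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 1 | .342 | | | | | |
| 2 | .313 | .450 | | | | |
| 3 | .304 | .421 | .476 | | | |
| 4 | .301 | .411 | .450 | .487 | | |
| 5 | .298 | .406 | .441 | .464 | .494 | |
| 6 | .297 | .403 | .436 | .456 | .473 | .498 |

All are below $1/2$. $\square$

### 6.3. Proof of Lemma 4

Write $N=N(t)$, and let $N'$ be the same count for a real $(q+1)\times(n+1)$ Gaussian matrix $G'$. Set $e=\mathbb E(-1)^N$, $e'=\mathbb E(-1)^{N'}$ and $\delta=\mathbb EN'-\mathbb EN$. We couple $N$ and $N'$ in two ways.

First rotate the columns of $G'$ so that its first row has a single nonzero entry, in the first position. The lower right $q\times n$ block $G$ is standard Gaussian, and $G'G'^*$ equals $\mathrm{diag}(0,GG^*)$ plus a positive semidefinite matrix of rank one. Hence $N\le N'\le N+1$ and $\delta=\mathbb P(N'\ne N)$. It follows that $|e-e'|\le2\delta$ and $|e+e'|\le2(1-\delta)$, so that

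$$-\delta^2\le ee'\le(1-\delta)^2. \tag{7}$$

Next take $G$ and $G'$ independent, and merge the spectra of $GG^*$ and $G'G'^*$. By Forrester and Rains [6, Theorem 4.3], the 2nd, 4th, …, $2q$-th largest points have the law of the complex $q\times n$ spectrum. Thus $N_{\mathbb C}$ has the law of $\lfloor(N+N')/2\rfloor$. The sum $N+N'$ is odd with probability $(1-ee')/2$, whence

$$u-u_{\mathbb C}=\frac{1-ee'}4-\frac\delta2 .$$

By (7), this lies between $-\delta^2/4$ and $(1-\delta)^2/4$.

Finally, the two couplings give $\mathbb P(N_{\mathbb C}\ge1)\ge\mathbb P(N\ge1)\,\mathbb P(N'\ge1)\ge\mathbb P(N\ge1)^2$. $\square$

### 6.4. A technical lemma

For $z\in\mathbb H$, let $R=\sqrt{(z-a)(z-b)}$ be the branch with $R\sim z$. Let $\omega$ be the root of $c(\omega+1/\omega)=y$ with $|\omega|<1$. Then $R=c(1/\omega-\omega)$ and $\operatorname{Im}\omega<0$. Define

$$\zeta(z)=\int_b^z\frac{R(s)}s\,ds,\qquad\Theta(z)=\operatorname{artanh}\omega=\frac14\log\frac{z-a}{z-b},\qquad\kappa=\frac{\Theta'}{\zeta'}=-\frac{cz}{R^3}.$$

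**Lemma 5.** *Let $t\in(a,b)$ and let $h$ be as in Proposition 1. There is a smooth path $(z(\tau))_{\tau>0}$ in $\mathbb H$ with $z(0+)=t$, with $z(\tau)\sim-\tau$ at infinity, and such that*

$$\zeta(z(\tau))=\zeta(t)-\tau\qquad\text{and}\qquad|\kappa(z(\tau))|\le\bar\kappa(\tau):=\min\Big(h,\frac1{2\tau}\Big).$$

*Proof.* The function $\zeta$ is a Schwarz-Christoffel integral, and $\zeta(z)=z-(q+n)\log z+O(1)$ at infinity. Its boundary values are as follows.

- $(b,\infty)$ is sent to the positive real axis.
- $s\in(a,b)$ is sent to $-2\pi iv(s)$.
- $(0,a)$ is sent to the half-line going right from $-2\pi iq$.
- $(-\infty,0)$ is sent to the line $\operatorname{Im}\zeta=-\pi(q+n)$.

When $\nu=0$, the third piece is absent and the fourth is the left half of that line. By the argument principle, $\zeta$ maps $\mathbb H$ conformally onto

$$\Omega=\{\operatorname{Im}\zeta>-\pi(q+n)\}\setminus\{\operatorname{Re}\zeta\ge0,\ -2\pi q\le\operatorname{Im}\zeta\le0\}.$$

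The path is the preimage of the half-line going left from $-2\pi iv(t)$.

View $\Theta$ as a function on $\Omega$, with derivative $\kappa$. Its imaginary part lies in $(-\pi/4,0)$. It equals $-\pi/4$ on the vertical side of $\Omega$ and $0$ on the horizontal sides.

Reflection in the vertical side extends $\Theta$ from the left half of the strip $\{-2\pi q<\operatorname{Im}\zeta<0\}$ to the whole strip. Reflection in the bottom line extends it from the left quadrant of $\Omega$ to the half-plane $\{\operatorname{Re}\zeta<0\}$. Each extension takes its values in a strip of width $\pi/2$.

The hyperbolic density of a strip of width $L$, at distance $x$ from a side, is $\pi/(L\sin(\pi x/L))$. It is therefore at least $2$ on the target strips. At the point $-2\pi iv(t)-\tau$, the density is $2h$ for the source strip and $1/\tau$ for the half-plane. The Schwarz-Pick lemma gives the two bounds. $\square$

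### 6.5. Proof of Proposition 1

Let $p_j$ be the orthonormal polynomials for $w(s)=s^\nu e^{-s}$ on $(0,\infty)$, with positive leading coefficients. The recurrence coefficient linking $p_{q-1}$ and $p_q$ is $c$. The Laguerre identities [18, §5.1] read

$$\theta p_q=qp_q+cp_{q-1},\qquad\theta p_{q-1}=-cp_q+(t-n)p_{q-1}. \tag{8}$$

Put $\alpha=p_q\sqrt w$ and $\beta=p_{q-1}\sqrt w$. By the Christoffel-Darboux formula, the mean density $\rho=-u_{\mathbb C}'=w\sum_{j<q}p_j^2$ satisfies

$$F:=t\rho=c^2(\alpha^2+\beta^2)-cy\,\alpha\beta. \tag{9}$$

**An exact formula for the error.** For $z\in\mathbb H$, set

$$Q_j(z)=\int\frac{p_j(s)w(s)}{z-s}\,ds,\qquad\xi=\frac{p_{q-1}}{p_q},\qquad\tilde\xi=\frac{Q_q}{Q_{q-1}}.$$

We use three standard facts on orthogonal polynomials.

- $\int p_ip_jw/(z-s)\,ds=p_i(z)Q_j(z)$ for $i\le j$.
- $c(p_qQ_{q-1}-p_{q-1}Q_q)=1$.
- $\xi/c$ and $\tilde\xi/c$ are Stieltjes transforms of probability measures on $[0,\infty)$. They are corner resolvent entries of the two blocks obtained by cutting the Jacobi matrix after $q$ rows.

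Let $g$ and $\bar g$ be the Stieltjes transforms of $\rho$ and $-v'$. From (9) and the Marchenko-Pastur formula,

$$zg=q+\frac{c(\xi+\tilde\xi)-y\,\xi\tilde\xi}{1-\xi\tilde\xi},\qquad z\bar g=q+c\,\omega .$$

Since $\xi,\tilde\xi,\omega$ have negative imaginary parts, the functions

$$\epsilon=\frac{\xi-\omega}{1-\xi\omega},\qquad\eta=\frac{\tilde\xi-\omega}{1-\tilde\xi\omega}$$

are holomorphic on $\mathbb H$. Subtracting the two transforms gives

$$g-\bar g=-\frac{c\,(\xi-\omega)(\tilde\xi-\omega)}{z\,\omega\,(1-\xi\tilde\xi)}=-\zeta'\,\frac{\epsilon\eta}{1-\epsilon\eta}.$$

The function $U(z)=\int\log(z-s)\,(\rho+v')(s)\,ds$ is a primitive of $g-\bar g$. Along the path of Lemma 5 it tends to $0$ at infinity, because $\rho+v'$ has total mass zero. Its imaginary part tends to $\pi(u_{\mathbb C}(t)-v(t))$ as $\tau\to0$. Therefore

$$\pi\,|u_{\mathbb C}(t)-v(t)|\le\int_0^\infty\Big|\frac{\epsilon\eta}{1-\epsilon\eta}\Big|\,d\tau. \tag{10}$$

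**Two Riccati equations.** By scaling, $\theta Q_j$ is the Stieltjes transform of $\theta(p_jw)$. So (8) gives

$$\theta Q_q=(n-z)Q_q+cQ_{q-1},\qquad\theta Q_{q-1}=-cQ_q-qQ_{q-1}.$$

Hence $\theta\xi=y\xi-c(1+\xi^2)$ and $\theta\tilde\xi=c(1+\tilde\xi^2)-y\tilde\xi$. Since $y\xi-c(1+\xi^2)=(c/\omega)(\xi-\omega)(1-\xi\omega)$, we obtain

$$\epsilon'=\zeta'\epsilon-\Theta'(1-\epsilon^2),\qquad\eta'=-\zeta'\eta-\Theta'(1-\eta^2).$$

Along the path, with a dot for $d/d\tau$, this becomes

$$\dot\epsilon=-\epsilon+\kappa(1-\epsilon^2),\qquad\dot\eta=\eta+\kappa(1-\eta^2).$$

**Bound on $\eta$.** As $\tau\to\infty$, both $\tilde\xi$ and $\omega$ tend to $0$, and so does $\eta$. Thus $\eta(\tau)=-\int_\tau^\infty e^{\tau-s}\kappa(1-\eta^2)\,ds$, and $\eta^*(\tau)=\sup_{s\ge\tau}|\eta(s)|$ satisfies

$$\eta^*\le\bar\kappa\,(1+\eta^{*2})\le h(1+\eta^{*2}).$$

The function $\eta^*$ is continuous, tends to $0$ and avoids the interval $(\mu,1/\mu)$. Hence $\eta^*\le\mu$, and then

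$$|\eta|\le(1+\mu^2)\bar\kappa\le\mu. \tag{11}$$

**Bound on $\epsilon$.** At $z=t$, the ratio $\xi$ is real or infinite and $|\omega|=1$. So $x=|\epsilon|$ starts from $1$. Almost everywhere,

$$x\le-\dot x+\bar\kappa(1+x^2),$$

and since $\bar\kappa\le1/4$ this forces $x\le1$.

Set $J_i=\int_0^\infty\bar\kappa x^i\,d\tau$. Multiply the inequality by $\bar\kappa$, then by $\bar\kappa x$, and integrate by parts. The function $\bar\kappa$ is nonincreasing, with $\bar\kappa(0)=\int\bar\kappa^2=h$. So $J_1$ and $J_2$ are finite and

$$J_1\le2h+hJ_2,\qquad J_2\le h/2+hJ_1+hJ_2 .$$

Thus $J_2\le(h/2+2h^2)/(1-h-h^2)$. By (11), the integral in (10) is at most

$$(1+\mu^2)\int_0^\infty\frac{\bar\kappa x}{1-\mu x}\,d\tau\le(1+\mu^2)\Big(J_1+\frac\mu{1-\mu}J_2\Big)\le\pi B(h).$$

This proves (4).

**The edges.** We return to the real variable. By (8), $\theta\alpha=-\frac y2\alpha+c\beta$ and $\theta\beta=-c\alpha+\frac y2\beta$. It follows that $F'=-c\alpha\beta$ and $c^2\theta(\alpha^2-\beta^2)=-yF-DF'$. Hence $I=c^2(\alpha^2-\beta^2)+D\rho$ satisfies

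$$I'=-\chi\rho,\qquad\chi=3y+\frac Dt=2t-q-n-\frac{\nu^2}t .$$

The function $\chi$ is increasing. Moreover $I(\infty)=0$, and $I(0)=0$ when $\nu\ge1$. Therefore

$$I\ge\chi\,u_{\mathbb C},\qquad\text{and}\qquad I\ge-\chi\,(q-u_{\mathbb C})\ \text{ if }\nu\ge1. \tag{12}$$

On $(a,b)$, put $\Psi=D^{3/2}/(2ct)$, so that $\chi=-D\Psi'/\Psi$. We have

$$F=\tfrac c4\big[(2c-y)(\alpha+\beta)^2+(2c+y)(\alpha-\beta)^2\big]\ge\tfrac c2\sqrt D\,|\alpha^2-\beta^2|,$$

which gives $I\le D\rho\,(1+1/\Psi)$. Combined with (12), this shows that $u_{\mathbb C}/(1+\Psi)$ is nonincreasing on $(a,b)$. It also shows that $(q-u_{\mathbb C})/(1+\Psi)$ is nondecreasing when $\nu\ge1$.

Now $\Psi(b)=0$, and $\Psi(a)=0$ when $\nu\ge1$. By Lemma 5, $\Psi(t)=1/(2|\kappa(t)|)\ge1/(2h)$. This proves (5), whose second part is trivial when $\nu=0$. $\square$

### 6.6. Proof of Theorem 1

If $q=1$, then $\sigma_1^2$ is a $\chi^2_n$ variable. Its median lies in $(n-2/3,n)\subset(a,b)$ by [3]. Assume now $q\ge2$.

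Let $1\le k\le q-1$ and $t=\gamma_k^2$. Then $h\le(4q\sin(\pi/q))^{-1}$. This is at most $1/8$, and at most $0.0824$ when $q\ge7$. By (3), (4) and Lemma 4,

$$|u(\gamma_k^2)-k|\le0.341,\qquad\text{and}\qquad|u(\gamma_k^2)-k|\le0.3062\ \text{ if }q\ge7 .$$

Lemmas 2 and 3 give $\mathbb P(\sigma_{k+1}>\gamma_k)<1/2$ and $\mathbb P(\sigma_k\le\gamma_k)<1/2$.

For the two remaining inequalities take $t=\gamma_{q/2}^2$, so that $h=1/(4q)$. By (3), (4) and (5), both $u_{\mathbb C}(b)$ and $q-u_{\mathbb C}(a)$ are smaller than $(q/2+1/4)/(1+2q)=1/4$. Markov's inequality and Lemma 4 give

$$\mathbb P(\sigma_1>\gamma_0)\le u(b)<\tfrac12,\qquad\mathbb P(\sigma_q\le\gamma_q)\le q-u(a)<\tfrac12 .$$

The law of each $\sigma_k$ is continuous, so this locates all the medians. Since $\sigma_k$ is a 1-Lipschitz function of $G$, the Gaussian isoperimetric inequality gives (6). $\square$

### 6.7. Proof of Theorem 2: upper bound

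For $r=1$, Gordon's inequality gives $\mathcal S(1)^2\le b\le\mathcal M(1)+\Delta_1$. For $r=q$, we have $\mathcal S(q)^2\le qn=\mathcal M(q)$. We may thus assume $q\ge3$.

When $1/2\le v(t)\le q-1/2$ we have $h\le1/4$, so $|u-v|\le1/2$ by (4) and Lemma 4. By monotonicity, $|u-v|\le1$ everywhere.

Take $t=\gamma_r^2$. Then $\sum_{k\le r}\sigma_k^2\le rt+\int_t^\infty N(s)\,ds$ and $\mathcal M(r)=rt+\int_t^bv(s)\,ds$. By Jensen's inequality,

$$\mathcal S(r)^2\le\mathcal M(r)+\Delta_r+\int_b^\infty u(s)\,ds .$$

It remains to bound the last integral by $\Delta_1$.

The ordered eigenvalues in the complex case have a log-concave joint density. By Prékopa's theorem, $T(s)=\mathbb P(N_{\mathbb C}(s)\ge1)$ is log-concave. At $\gamma_1^2=b-\Delta_1$ we have $h\le1/(6\sqrt3)<1/8$, so $|u_{\mathbb C}(\gamma_1^2)-1|\le0.091$. Lemma 2 and (5) give

$$T(b-\Delta_1)\ge1-e^{-0.909}>0.59,\qquad T(b)\le\frac{1.091}{1+3\sqrt3}<0.42^2 .$$

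The ratio of these two values exceeds $e^{1.2}$. Hence $T(b+x\Delta_1)\le0.42^2e^{-1.2x}$ for $x\ge0$, and Lemma 4 gives $\mathbb P(N(b+x\Delta_1)\ge1)\le0.42\,e^{-0.6x}$.

A Bernoulli sum with $\mathbb P(N\ge1)\le0.42$ satisfies $\mathbb EN\le-\log\mathbb P(N=0)\le1.3\,\mathbb P(N\ge1)$. Therefore $\int_b^\infty u\le0.91\,\Delta_1$. $\square$

### 6.8. Proof of Theorem 2: lower bound

The first inequality follows from $\mathcal M(r)\le\sum_{k=0}^{r-1}\gamma_k^2$. For the second, let $x_1>\dots>x_q\ge0$ be the square roots of the zeros of the Laguerre polynomial $L_q^{(\nu-1)}$. When $\nu=0$, this polynomial is proportional to $tL_{q-1}^{(1)}(t)$, so $x_q=0$; the terms below with a factor $\nu$ are then omitted. We show that $\mathcal S(r)^2\ge\sum_{k\le r}x_k^2$ and that $x_k\ge\gamma_k$.

**Comparison with the zeros.** The density of $(\sigma_1,\dots,\sigma_q)$ is proportional to $\prod_ks_k^\nu e^{-s_k^2/2}\prod_{k<j}(s_k^2-s_j^2)$ on $\{s_1>\dots>s_q>0\}$. Its logarithmic derivative in the direction $(1,\dots,1,0,\dots,0)$, with $r$ ones, is $H_r(s)-\sum_{k\le r}s_k$, where

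$$H_r(s)=\sum_{k\le r}\frac\nu{s_k}+\sum_{k<j\le r}\frac2{s_k+s_j}+\sum_{k\le r<j}\Big(\frac1{s_k-s_j}+\frac1{s_k+s_j}\Big).$$

Lines in this direction meet the support in half-lines, and the derivative of the density has a nonpositive integral on each of them. Set $m_k=\mathbb E\sigma_k$. Since $H_r$ is convex,

$$\sum_{k\le r}m_k\ge\mathbb EH_r(\sigma_1,\dots,\sigma_q)\ge H_r(m).$$

The Laguerre equation, evaluated at the zeros, gives $x_k=\nu/x_k+\sum_{j\ne k}2x_k/(x_k^2-x_j^2)$. Summing, $\sum_{k\le r}x_k=H_r(x)$. So $d_r=\sum_{k\le r}(m_k-x_k)$ satisfies

$$d_r\ge\sum_{k=1}^q\partial_kH_r(x)\,(m_k-x_k). \tag{13}$$

For $k\le r$, the quantity

$$-\partial_kH_r(x)=\frac\nu{x_k^2}+\sum_{j\le r,\,j\ne k}\frac2{(x_k+x_j)^2}+\sum_{j>r}\Big(\frac1{(x_k-x_j)^2}+\frac1{(x_k+x_j)^2}\Big)$$

is nonnegative and nondecreasing in $k$. For $j>r$, the quantity $\partial_jH_r(x)=\sum_{k\le r}\big((x_k-x_j)^{-2}-(x_k+x_j)^{-2}\big)$ is nonnegative and nonincreasing in $j$. By Abel summation, the right side of (13) is a nonnegative combination of the differences $d_i-d_r$, $0\le i\le q$, where $d_0=0$.

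If the smallest $d_r$ were negative, (13) would fail at that index. So all the $d_r$ are nonnegative. Jensen's inequality and a second Abel summation give

$$\mathcal S(r)^2\ge\sum_{k\le r}m_k^2\ge\sum_{k\le r}x_k^2+2\sum_{k\le r}x_k(m_k-x_k)\ge\sum_{k\le r}x_k^2 .$$

**Location of the zeros.** On $(a,b)$, consider $f=t^{(\nu-1)/2}e^{-t/2}L_q^{(\nu-1)}(t)$ and $f_0=D^{-1/4}\sin(\pi v)$. With $V=D^{1/4}\theta^2(D^{-1/4})$, they solve

$$\theta^2f+\tfrac14(D+2\nu-1)f=0,\qquad\theta^2f_0+\big(\tfrac14D-V\big)f_0=0 .$$

The zeros of $f_0$ are the $\gamma_k^2$. The Wronskian $f\,\theta f_0-f_0\,\theta f$ tends to $0$ at $a$ and at $b$, so Sturm's comparison argument applies up to the endpoints. Its direction is given by the sign of $W=V+(2\nu-1)/4$.

Since $\log D$ is concave in $\log t$, we have $V\ge0$. If $\nu\ge1$, then $W>0$. Each interval $(\gamma_k^2,\gamma_{k-1}^2)$ then contains a zero of $f$, so $x_k>\gamma_k$.

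If $\nu=0$, then $W=(5s-3)(s+1)/16$ with $s=t/(b-t)$. This is positive for $t>3b/8$ and negative for $t<3b/8$. There are three cases.

- If $\gamma_k^2\ge3b/8$, the previous argument applies to the top $k$ intervals.
- If $0<\gamma_k^2<3b/8$, a zero of $f_0$ lies strictly between any two consecutive zeros of $f$ in $[0,\gamma_k^2]$, the origin included. As $f_0$ has $q-k-1$ zeros in $(0,\gamma_k^2)$, the function $f$ has at most $q-k-1$ zeros in $(0,\gamma_k^2]$. It has $q-1$ positive zeros, so $x_k>\gamma_k$.
- If $k=q$, then $x_q=\gamma_q=0$.

This proves the lower bound. The bound on the relative error follows from Lemma 1, since $8\cdot4^{2/3}<21$. $\square$

## References

1. P. Bourgade, K. Mody, M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390 (2022).
2. F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39 (2011).
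3. J. Chen, H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* 4 (1986).
4. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
5. P. Forrester, J. Lebowitz. Local central limit theorem for determinantal point processes. *J. Stat. Phys.* 157 (2014).
6. P. Forrester, E. Rains. Inter-relationships between orthogonal, unitary and symplectic matrix ensembles. In *Random Matrix Models and Their Applications*, MSRI Publ. 40, 2001.
7. C. Giraud. Low rank multivariate regression. *Electron. J. Stat.* 5 (2011).
8. F. Götze, A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.* 3 (2005).
9. K. Hamza. The smallest uniform upper bound on the distance between the mean and the median of the binomial and Poisson distributions. *Statist. Probab. Lett.* 23 (1995).
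10. W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27 (1956).
11. J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surv.* 3 (2006).
12. I. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29 (2001).
13. B. Landon, P. Sosoe. Applications of mesoscopic CLTs in random matrix theory. *Ann. Appl. Probab.* 30 (2020).
14. S. O'Rourke. Gaussian fluctuations of eigenvalues in Wigner random matrices. *J. Stat. Phys.* 138 (2010).
15. N. Pillai, J. Yin. Universality of covariance matrices. *Ann. Appl. Probab.* 24 (2014).
16. K. Purbhoo. Total nonnegativity and stable polynomials. *Canad. Math. Bull.* 61 (2018).
17. S. Szarek. Condition numbers of random matrices. *J. Complexity* 7 (1991).
18. G. Szegő. *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.
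19. F. Wei. Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.* 445 (2017).
20. *Independent random variables, individual eigenvalues and spacings in beta ensembles.* Preprint, arXiv:2612.45702.
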